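# Optimal error rates for learning from few examples with nonlinear feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a classifier can acquire a new class from $k$ examples, without forgetting the old classes, when the data are mapped nonlinearly into a Hilbert space. Tyukin, Sutton and Gorban proved that both errors of a linear rule decay exponentially in a volume growth exponent $\beta$ of the feature map, provided that the examples satisfy a separation condition. Under the same volume and density assumptions, we determine the best possible trade-off between the two exponential rates, for every $k$ and for every position and size of the new class. An explicit kernel rule attains this trade-off without any separation condition. A matching lower bound holds for all algorithms.

## Notation

- $\mathbb H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Enlarging it if necessary, we take $\dim\mathbb H\ge3$.
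- $\mathbb B(c,r)$ is the closed ball with centre $c$ and radius $r$, and $V_m$ is the volume of the unit ball in $\mathbb R^m$.
- $d(z;y)$ and $d(z;y,y')$ are the distances from $z$ to $\operatorname{span}\{y\}$ and $\operatorname{span}\{y,y'\}$.
- $e,e',e_Y$ are unit vectors, $t_+=\max\{t,0\}$, and $\sup\emptyset=0$.

## I. Introduction

Schemes such as prototypical networks [1] learn a class from a handful of examples by comparing new inputs with the mean of these examples in a feature space. Building on [2], Tyukin, Sutton and Gorban [3] gave a geometric explanation of their success. Suppose that the volume of the preimage of a ball under the feature map shrinks at least as fast as the $\beta$-th power of its radius. Then a hyperplane orthogonal to the sample mean recognises the new class and preserves the old ones, with errors exponentially small in $\beta$. This requires the sample mean to lie far enough from the centre of the old data.

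Later work bounded the errors of similar linear rules through distribution functions of norms and projections [4], and through a relative intrinsic dimension [5]. The dependence of the nearest-mean error on class geometry was described in [6]. Sharp results are known for the related task of separating one point from a random set [7], [8]. These works leave open what the best few-shot algorithm can achieve in the setting of [3].

Here we answer this question at the exponential scale. If the new class may be missed with probability $w^\beta$, then the smallest probability of forgetting that can be guaranteed is $(b_k(w)+o(1))^\beta$. The number $b_k(w)$ is the value of a geometric extremal problem in $\mathbb R^3$. More specifically:

1. One kernel rule attains this rate for all feature maps, with non-asymptotic bounds. Both errors can be made exponentially small, even for $k=1$, unless the balls containing the old and the new data coincide. For $k\ge2$ the radii need not be known (Theorem 2).
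2. No algorithm has a better rate, even for uniform distributions in Euclidean balls (Theorem 3).
3. At the same rate of missing the new class, the rule improves on the forgetting rate of [3] sample by sample. With one example it can outperform every linear rule trained on any number of examples (Propositions 1–3).

Several of our tools are borrowed. Accepting exactly those observations which are plausible under some admissible null hypothesis is the principle of the universal tests of Hoeffding [9] and Gutman [10]. There the number of observations grows, whereas here it may stay fixed. Small-value estimates for determinants under growth conditions on a measure appear in Gressman [11]. Enclosing a cap in a smaller ball is the basic device of [2], [3], and averaging a test over the orthogonal group is classical.

Section II formulates the problem, Section III contains the results and their proofs, and Section IV concludes.

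## II. Preliminaries and problem formulation

Let $F:\mathbb R^n\to\mathcal L$ be an existing classifier, and let $\ell_{new}\notin\mathcal L$ be a new label. Old data have distribution $P_X$ and new data have distribution $P_Y$. The learner receives an i.i.d. sample $\mathcal Z=\{x_1,\dots,x_k\}$ from $P_Y$. A measurable feature map $\phi:\mathbb R^n\to\mathbb H$, with kernel $\kappa(x,x')=(\phi(x),\phi(x'))$, is given. We write
$$y_i=\phi(x_i),\qquad \mu=\frac1k\sum_{i=1}^k y_i,\qquad s^2=\frac1k\sum_{i=1}^k\|y_i-\mu\|^2 .$$

**Problem 1 (Few-shot learning, cf. [3]).** From $\mathcal Z$, construct a classifier $F_{new}$ for which both errors
$$q_n=P_{x\sim P_Y}\big(F_{new}(x)\ne\ell_{new}\big),\qquad q_e=P_{x\sim P_X}\big(F_{new}(x)\ne F(x)\big)$$
are small.

The probabilities are taken over both $\mathcal Z$ and an independent point $x$. We write $q_e(\mathcal Z)$ for the second probability conditioned on the sample.

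## III. Main results

As in [3], the origin of $\mathbb H$ is placed at the centre of the old data.

**Assumption 1.** Almost surely, $\phi(x)\in\mathbb B(0,r_X)$ for $x\sim P_X$ and $\phi(x)\in\mathbb B(c_Y,r_Y)$ for $x\sim P_Y$. Write $c_Y=D_Ye_Y$ with $D_Y\ge0$. The learner knows a relatively closed set $\Theta\subset[0,\infty)\times(0,\infty)$ containing $(D_Y,r_Y)$.

The set $\Theta$ may be anything from one point to the whole quadrant. We say that *$r_Y$ is known* if $\Theta\subset[0,\infty)\times\{r_Y\}$, as is the case in [3].

**Definition 1.** Let $K\ge1$, $\beta\ge3$ and $u\in(0,1)$. A distribution with $\phi(x)\in\mathbb B(c,r)$ almost surely is *$(K,\beta)$-spread at level $u$* if
$$P\big(\|\phi(x)-\xi\|\le tr\big)\le Kt^\beta\qquad\text{whenever } t>0,\ \ \|\xi-c\|\le r\sqrt{1-u^2}.\tag{1}$$
For $P_X$ and $P_Y$ we always use the balls of Assumption 1.

**Remark 1.** The hypotheses of [3] imply (1). Let $V(c,r)$ be the Lebesgue measure of $\phi^{-1}(\mathbb B(c,r))$. It is assumed there that the density is at most $A/V(c,r)$, and that $V(\xi,tr)/V(c,r)\le C(\xi,c)\,t^{\alpha(\xi,c)}$ for $t\le1$. So (1) holds with $K=A\max C$ and $\beta=\min\alpha$, the extrema being taken over the centres $\xi$ in (1). These are the same local constants that [3] uses for an error of order $u^\beta$.

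For comparison we recall [3, Theorem 2], written in scale-invariant form. Choose $\delta\in(0,1)$ and a margin $m\in(0,r_Y)$, and suppose that
$$\theta=\|\mu\|-r_Y\sqrt{\frac{1+(k-1)\delta}{k}}-m\ \ge0 .\tag{2}$$
Then assigning $\ell_{new}$ when $(\phi(x),\mu)\ge\theta\|\mu\|$ gives
$$q_n\le K\Big(1-\frac{m^2}{r_Y^2}\Big)^{\beta/2}+Kk(k-1)(1-\delta^2)^{\beta/2},\qquad q_e(\mathcal Z)\le K\Big(1-\frac{\theta^2}{r_X^2}\Big)_+^{\beta/2}.\tag{3}$$

That proof bounds inner products one at a time. In Sections III-A and III-B we bound a volume instead, which accounts for all deviations of the sample and the test point together. The main theorem is in Section III-C, its converse is in Section III-D, and the comparison with (3) is in Section III-E.

### A. Quasi-orthogonality to a plane

**Lemma 1.** Let the distribution of $x$ be $(K,\beta)$-spread in $\mathbb B(c,r)$ at level $u$. Let $L\ni c$ be a linear subspace of dimension at most two. For $t\in[u,1]$ and $v=(\beta-2)\ln(1/t)$,
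$$P\big(\operatorname{dist}(\phi(x),L)\le tr\big)\le30K(1+v)\exp(-v).$$

*Proof of Lemma 1.* We may assume that $c=0$, $r=1$ and $t<1$. Put
$$\gamma=\beta-2,\qquad \rho=\sqrt{1-t^2},\qquad \eta=t/\sqrt\gamma .$$
Let $\mathcal N$ be a maximal $\eta$-separated subset of the disc $L\cap\mathbb B(0,\rho)$ containing $0$. Comparison of volumes gives $|\mathcal N|\le(1+2\rho/\eta)^2$.

Suppose that $\|z\|\le1$ and $\operatorname{dist}(z,L)\le t$. Let $p$ be the projection of $z$ onto $L$, let $p_0$ be the point of the disc nearest to $p$, and let $\xi\in\mathcal N$ be nearest to $p_0$. Then $\|\xi-p_0\|\le\eta$. Since $0\in\mathcal N$, we also have $\|\xi-p_0\|\le\|p_0\|$, so $(\xi,p_0)\ge0$.

If $p=p_0$, then $\|z-\xi\|^2\le t^2+\eta^2$. Otherwise $\|p_0\|=\rho$ and $p=\lambda p_0$ with $\lambda>1$, so
$$\|z-\xi\|^2\le1-2(p_0,\xi)+\|\xi\|^2=1-\rho^2+\|\xi-p_0\|^2\le t^2+\eta^2 .$$

All points of $\mathcal N$ are admissible centres in (1). Hence the probability is at most
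$$K\big(1+2\rho\sqrt\gamma/t\big)^2(1+1/\gamma)^{\beta/2}\,t^\beta .$$
We have $(1+1/\gamma)^{\beta/2}\le2\exp(1/2)$. Since $\gamma\rho^2\le2v$, we also have
$$(1+2\rho\sqrt\gamma/t)^2\le t^{-2}(1+\sqrt{8v})^2\le9(1+v)t^{-2}.$$
It remains to note that $18\exp(1/2)<30$ and $t^{\beta-2}=\exp(-v)$. $\square$

### B. The law of high dimension for volumes

Call a ball $\mathbb B(De,r)$, $D\ge0$, *compatible* with $(\mu,s)$ if
$$s^2+\|\mu-De\|^2\le r^2 .$$
The left-hand side equals $k^{-1}\sum_i\|y_i-De\|^2$, so the true ball $\mathbb B(c_Y,r_Y)$ is compatible almost surely. Define the normalised volume of the sample by
$$\nu(e,r)=\frac{\sqrt k\,d(\mu;e)}{r}\left(\frac{ks^2}{(k-1)r^2}\right)^{(k-1)/2}.$$
For $k=1$ we have $s=0$, and all powers with exponent zero are read as $1$.

For a compatible ball put $a=k(1-s^2/r^2)\in[0,k]$. Then
$$d(\mu;e)\le\|\mu-De\|\le r\sqrt{a/k}.\tag{4}$$
Using $\ln a\le2(\sqrt a-1)$, we obtain
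$$\nu(e,r)^2\le a\Big(\frac{k-a}{k-1}\Big)^{k-1}\le a\exp(1-a)\le\exp\big(-(\sqrt a-1)^2\big).\tag{5}$$
In particular $\nu\le1$. The next theorem shows that $\nu$ is rarely much smaller than $1$. Set
$$\Lambda(u)=\left[82K\Big(1+\frac{\beta\ln(1/u)}{k+1}\Big)^2\right]^{k+1}u^{\beta-2}.$$

**Theorem 1 (The law of high dimension for volumes).** Let $P_Y$ be $(K,\beta)$-spread at level $u$. Let $x$ be independent of $\mathcal Z$, with a distribution that is $(K,\beta)$-spread at level $u$ in a ball $\mathbb B(c,r)$, where $c\in\mathbb Re_Y$. Then
$$P\Big(\nu(e_Y,r_Y)\,\frac{d(\phi(x);e_Y,\mu)}{r}\le u\Big)\le\Lambda(u).$$

*Proof of Theorem 1.* Let $\mu_j$ be the mean of $y_1,\dots,y_j$, with $\mu_0=0$. Consider the heights
$$h_j=\frac{d(y_j;e_Y,\mu_{j-1})}{r_Y}\quad(j\le k),\qquad h_{k+1}=\frac{d(\phi(x);e_Y,\mu)}{r},$$
which lie in $[0,1]$. We first show that
$$h_1\cdots h_k\le\nu(e_Y,r_Y).\tag{6}$$

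Let $Q$ be the projection onto $e_Y^\perp$, and put $p_j=\sqrt j\,\|Q\mu_j\|$ and $\sigma_j=\sqrt{(j-1)/j}\,\|y_j-\mu_{j-1}\|$. For $j\ge2$ the two pairs of vectors
$$\Big(\sqrt{j-1}\,Q\mu_{j-1},\ Qy_j\Big),\qquad\Big(\sqrt j\,Q\mu_j,\ \sqrt{\tfrac{j-1}{j}}\,Q(y_j-\mu_{j-1})\Big)$$
are related by a $2\times2$ matrix of determinant one. They therefore span parallelograms of equal area, which gives $p_{j-1}r_Yh_j\le p_j\sigma_j$. Since $p_1=r_Yh_1$, induction yields
$$r_Y^k\,h_1\cdots h_k\le p_k\,\sigma_2\cdots\sigma_k .$$
The updating identity for the sample variance says that $\sum_{j=2}^k\sigma_j^2=ks^2$. Now (6) follows from the inequality of arithmetic and geometric means.

Put $N=k+1$, $T=(\beta-2)\ln(1/u)$ and $v_j=\min\{T,(\beta-2)\ln(1/h_j)\}$. By (6), the event in the theorem implies $\sum_{j\le N}v_j\ge T$. Apply Lemma 1 conditionally on the preceding points. For $\varepsilon\in(0,1)$ it gives
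$$\mathbb E\big[\exp((1-\varepsilon)v_j)\mid y_1,\dots,y_{j-1}\big]\le1+30K(1-\varepsilon)\int_0^\infty(1+v)\exp(-\varepsilon v)\,dv\le\frac{30K}{\varepsilon^2}.$$
By Markov's inequality the probability is at most $(30K/\varepsilon^2)^N\exp(\varepsilon T-T)$. Take $\varepsilon=N/(N+T)$. Then $\varepsilon T\le N$, and $30\exp(1)<82$. $\square$

### C. Few-shot learning with nonlinear feature maps

We score a point $z\in\mathbb H$ by the ball which best explains it together with the sample:
$$S(z)=\sup\Big\{\nu(e,r)\frac{d(z;e,\mu)}{r}\ :\ (D,r)\in\Theta,\ \|e\|=1,\ \mathbb B(De,r)\text{ is compatible and contains }z\Big\}.$$
Both factors under the supremum are at most $1$. For a threshold $w\in(0,1)$, define
$$F_{new}(x)=\begin{cases}\ell_{new},&S(\phi(x))>w,\\ F(x),&\text{otherwise.}\end{cases}\tag{7}$$
Its performance is described by two quantities:
$$H(\mu,s)=\sup\big\{d(z;\mu)/r_X:\ \|z\|\le r_X,\ S(z)>w\big\},$$
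$$b_k(w)=\sup\big\{\nu(e,r_Y)H(\mu,s):\ s^2+\|\mu-D_Ye\|^2\le r_Y^2\big\}.\tag{8}$$
The last supremum is over $\mu\in\mathbb H$, unit vectors $e$ and $s\ge0$, with $s=0$ if $k=1$.

The product $d(\mu;e)\,d(z;e,\mu)$ is the volume spanned by $e,\mu,z$. It is continuous and invariant under linear isometries, so all vectors in these definitions may be taken in $\mathbb R^3$. Thus $b_k(w)\in[0,1]$ depends only on $k,w,\Theta,D_Y,r_Y,r_X$. The rule (7) depends on the data only through $s$, $\|\mu\|$, $\|z\|$ and $(\mu,z)$, which are computed from the kernel. Its acceptance set in these four variables is $\sigma$-compact, hence measurable.

**Theorem 2 (Few-shot learning).** Under Assumption 1, for every $k\ge1$ and $w\in(0,1)$, the rule (7) has the following properties.

(i) If $P_Y$ is $(K,\beta)$-spread at level $w$, then $q_n\le\Lambda(w)$.

(ii) For every sample, if $P_X$ is $(K,\beta)$-spread at a level $u\ge H(\mu,s)$, then
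$$q_e(\mathcal Z)\le30K\big(1+\beta\ln(1/u)\big)u^{\beta-2}.$$

(iii) If $P_X$ and $P_Y$ are $(K,\beta)$-spread at a level $u\ge b_k(w)$, then $q_e\le\Lambda(u)$.

(iv) Suppose that $r_Y$ is known or that $k\ge2$. Unless $c_Y=0$ and $r_Y=r_X$, we have $b_k(w)<1$ for all $w$ sufficiently close to $1$.

In particular, let both distributions be $(K,\beta)$-spread at every level, with $K$ fixed, $\beta\to\infty$ and $k=o(\beta)$. Then
$$q_n^{1/\beta}\le w+o(1),\qquad q_e^{1/\beta}\le b_k(w)+o(1).\tag{9}$$

*Proof of Theorem 2.* Write $z=\phi(x)$.

(i) For $x\sim P_Y$ the true ball takes part in the supremum defining $S$. An error therefore implies $\nu(e_Y,r_Y)\,d(z;e_Y,\mu)/r_Y\le w$. Apply Theorem 1 with $c=c_Y$ and $r=r_Y$.

(ii) For $x\sim P_X$, an error implies $d(z;\mu)\le H(\mu,s)r_X\le ur_X$. Apply Lemma 1 with $L=\mathbb R\mu$.

(iii) For $x\sim P_X$, an error implies
$$\nu(e_Y,r_Y)\frac{d(z;e_Y,\mu)}{r_X}\le\nu(e_Y,r_Y)H(\mu,s)\le b_k(w)\le u.$$
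Apply Theorem 1 with $c=0$ and $r=r_X$.

(iv) The function $b_k$ is non-increasing, so suppose that $b_k(w)=1$ for all $w<1$. Then there is a sequence of configurations in $\mathbb R^3$ with $\|z\|\le r_X$ and with compatible balls $\mathbb B(D_Ye,r_Y)$ and $\mathbb B(D'e',r')\ni z$, $(D',r')\in\Theta$, along which
$$\nu(e,r_Y),\qquad d(z;\mu)/r_X,\qquad \nu(e',r'),\qquad d(z;e',\mu)/r'$$
all tend to $1$. By (5), $a\to1$ for both balls. Hence $s^2\to(1-1/k)r_Y^2$ and $r'\to r_Y$; for $k=1$ the latter holds by hypothesis. All variables are now bounded, and we pass to a limit along a subsequence.

In the limit $d(\mu;e)=r_Y/\sqrt k\ge\|\mu-D_Ye\|$. Thus $\mu-D_Ye\perp e$ and $\|\mu\|^2=D_Y^2+r_Y^2/k$. The same argument applies to the second ball, so $(\mu,e')=D'=D_Y$, and $\mu,e'$ are linearly independent.

Next, $d(z;e',\mu)=r_Y\ge\|z-D_Ye'\|$. So $z-D_Ye'$ has length $r_Y$ and is orthogonal to $e'$ and $\mu$. This gives
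$$(z,\mu)=D_Y^2,\qquad\|z\|^2=D_Y^2+r_Y^2 .$$
On the other hand, $d(z;\mu)=r_X\ge\|z\|$ forces $(z,\mu)=0$ and $\|z\|=r_X$. Hence $D_Y=0$ and $r_Y=r_X$.

Finally, if $k=o(\beta)$, then $\Lambda(u)^{1/\beta}\to u$ uniformly on $[u_0,1)$ for each $u_0>0$. Together with (i) and (iii), this gives (9). $\square$

The exception in (iv) is unavoidable, since it allows $P_X=P_Y$.

**Remark 2 (Explicit form of the rule).** Let $\Theta=[0,\infty)\times\{r_Y\}$. Then $S(z)>w$ if and only if some $\gamma\in[0,1)$ satisfies
$$k\Big(\frac{ks^2}{(k-1)r_Y^2}\Big)^{k-1}\big(\|\mu\|^2\|z\|^2-(\mu,z)^2\big)(1-\gamma)>w^2r_Y^4,$$
$$(1-\lambda)(\|\mu\|^2+s^2)+\lambda\|z\|^2-r_Y^2\le\gamma\|(1-\lambda)\mu+\lambda z\|^2\quad\text{for all }\lambda\in[0,1].$$

To see this, let $\Pi$ project onto $\operatorname{span}\{\mu,z\}$. The first condition says that every $e$ with $\|\Pi e\|^2\le\gamma$ scores more than $w$. For such $e$, the pairs $(p,D^2)$ with $p=D\Pi e$ fill the convex set $\|p\|^2\le\gamma D^2$. Compatibility and the condition $z\in\mathbb B(De,r_Y)$ are affine inequalities in $(p,D^2)$, with coercive left-hand sides on this set. By the minimax theorem they have a common solution exactly when each convex combination of them has a solution. Since the minimum of $D^2-2(p,y)$ is $-\gamma\|y\|^2$ for $y\in\operatorname{span}\{\mu,z\}$, this is the second condition.

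Thus a query costs $k+1$ kernel evaluations and the maximisation of one rational function on $[0,1]$.

### D. Optimality of the rates

In the *Euclidean model*, $\beta$ is an integer, $\phi$ is the identity on $\mathbb R^\beta$, $P_X$ is uniform in $\mathbb B(0,r_X)$, and $P_Y$ is uniform in a ball $\mathbb B(c,r)$. This model satisfies the hypotheses of [3] with $A=C=1$, and both distributions are $(1,\beta)$-spread at every level.

For a given algorithm, let $q_n(D,r)$ and $q_e(D,r)$ be the suprema of its errors over $\|c\|=D$. The algorithm may be randomised and may know $\beta$, $\Theta$ and $P_X$. Let $h_*$ be the supremum of $d(z;e)$ over the lens $\mathbb B(0,r_X)\cap\mathbb B(D_Ye,r_Y)$.

**Theorem 3 (Optimality).** Fix $k$, $w$, $r_X$, $\Theta$ and $(D_Y,r_Y)\in\Theta$. Suppose that a sequence of algorithms in the Euclidean model satisfies
$$\limsup_{\beta\to\infty}q_n(D,r)^{1/\beta}\le w\qquad\text{for each }(D,r)\in\Theta.\tag{10}$$
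Then
$$q_e(D_Y,r_Y)^{1/\beta}\ge b_k(w)-o(1).$$
If $wr_Y\ne h_*$, the same holds for an arbitrary sequence $k=k(\beta)$.

The rule (7) uses only $\Theta$ and $w$. By (9), it is therefore optimal simultaneously for all $r_X$ and all $(D_Y,r_Y)\in\Theta$.

*Proof of Theorem 3.* Let $0<b<b_k(w)$. By (8), there are $\mu,s,z$ with $\|z\|\le r_X$, and compatible balls $\mathbb B(D_Ye,r_Y)$ and $\mathbb B(D'e',r')\ni z$ with $(D',r')\in\Theta$, such that for some $w'>w$
$$\nu(e,r_Y)\,d(z;\mu)>br_X,\qquad\nu(e',r')\,d(z;e',\mu)>w'r'.\tag{11}$$
Rotating $e$ about the axis $\mathbb R\mu$, we may assume that $d(z;e,\mu)=d(z;\mu)$. In Steps 1–3, $k$ is fixed and $N=k+1$.

*Step 1: a configuration with two explanations.* Let $v_1,\dots,v_k$ be the vertices of a regular simplex centred at $0$, with $\|v_i\|=s$, lying in additional dimensions orthogonal to $\mu,z,e,e'$. Let $G$ be the Gram matrix of $\mu+v_1,\dots,\mu+v_k,z$. Let $t,t'\in\mathbb R^N$ list the inner products of these vectors with $e$ and $e'$.

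The matrix $G-tt^{\mathsf T}$ is the Gram matrix of their projections onto $e^\perp$. Its leading $k\times k$ block has the eigenvalue $k\,d(\mu;e)^2$ once and the eigenvalue $ks^2/(k-1)$ with multiplicity $k-1$. Hence
$$\det(G-tt^{\mathsf T})^{1/2}=r_Y^k\,\nu(e,r_Y)\,d(z;e,\mu),$$
and similarly for $t'$. By (11), both $G-tt^{\mathsf T}$ and $G-t't'^{\mathsf T}$ are positive definite, with
$$\det(G-tt^{\mathsf T})^{1/2}>b\,r_Y^kr_X,\qquad\det(G-t't'^{\mathsf T})^{1/2}>w'r'^N.\tag{12}$$
Compatibility and the conditions on $z$ give
$$G_{ii}-2D_Yt_i+D_Y^2\le r_Y^2\quad(i\le k),\qquad G_{NN}\le r_X^2,\tag{13}$$
$$G_{ii}-2D't'_i+D'^2\le r'^2\quad(i\le N).\tag{14}$$

Subtracting a small positive multiple of the identity from $G$ makes (13) and (14) strict, and preserves (12) and positive definiteness. So all these conditions hold for $(G,t,t')$ in a product $\mathcal G\times\mathcal T\times\mathcal T'$ of non-empty bounded open sets, independent of $\beta$.

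*Step 2: densities of Gram matrices.* For $m\ge N$, the map $X\mapsto W=X^{\mathsf T}X$ sends Lebesgue measure on $\mathbb R^{m\times N}$ to the measure with density
$$\frac{\pi^{mN/2}}{\Gamma_N(m/2)}\det(W)^{(m-N-1)/2}$$
on positive definite matrices, where $\Gamma_N$ is the multivariate gamma function [12, Theorems 2.1.14 and 2.1.15].

Take $N$ independent points, uniform in balls of $\mathbb R^\beta$ with radii $r_1,\dots,r_N$ and centres on a common axis through $0$. Apply the formula with $m=\beta-1$ to their components orthogonal to the axis. Their Gram matrix $G$ and axial coordinates $t$ have, on their support, the joint density
$$C_\beta\,\frac{\det(G-tt^{\mathsf T})^{(\beta-N-2)/2}}{(r_1\cdots r_N)^\beta},\qquad C_\beta=\frac{\Gamma(\beta/2+1)^N}{\pi^{N/2}\,\Gamma_N((\beta-1)/2)}.$$
By Stirling's formula, $C_\beta^{1/\beta}\to1$. Integrating over $\mathcal T'$ or $\mathcal T$ and using (12)–(14), we obtain two bounds, uniform on $\mathcal G$.

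- If the sample and the test point come from a ball with parameters $(D',r')$, the density of $G$ is at least $(w'-o(1))^\beta$.
- If the sample comes from a ball with parameters $(D_Y,r_Y)$ and the test point comes from $P_X$, the density of $G$ is at least $(b-o(1))^\beta$.

*Step 3: symmetrisation.* Choose the direction of the centre of the new class uniformly at random. In both experiments the law of the $N$ points is then orthogonally invariant, and the law of $G$ is unchanged. We may therefore replace the probability that the algorithm outputs $\ell_{new}$ by its average over the orthogonal group. This average is a function $f_\beta(G)\in[0,1]$. Step 2 gives
$$q_n(D',r')\ge(w'-o(1))^\beta\int_{\mathcal G}(1-f_\beta),\qquad q_e(D_Y,r_Y)\ge(b-o(1))^\beta\int_{\mathcal G}f_\beta .$$
Since $w'>w$, (10) forces the first integral to tend to zero. So the second tends to the volume of $\mathcal G$, which is positive. Letting $b\uparrow b_k(w)$ proves the theorem for fixed $k$.

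*Step 4: growing $k$.* By passing to subsequences, it remains to treat the case where $k\to\infty$ and $b_k(w)>b$ for a fixed $b>0$. For each $k$ choose a configuration in $\mathbb R^3$ satisfying (11), with $\mu$ pointing in a fixed direction.

Both values of $\nu$ are bounded below, so by (5) both values of $a$ are bounded. Hence $s\to r_Y$ and $r'\to r_Y$. By (4), $\|\mu\|\to D_Y$ and $\|z-\mu\|\le r_Y+o(1)$. Moreover, $d(z;\mu)>\max\{br_X,wr'\}$. A limit point of $z$ thus shows that $h_*\ge\max\{br_X,wr_Y\}$. By hypothesis, it follows that $h_*>wr_Y$.

For each $h<h_*$, the lens contains a cylinder of radius $h$ whose length does not depend on $\beta$. So its volume is at least $V_\beta(h_*-o(1))^\beta$. Fix the centre $D_Ye$, and let $f(z)$ be the probability that $z$ receives the new label. The integral of $1-f$ over the lens is at most $V_\beta r_Y^\beta\,q_n(D_Y,r_Y)$. By (10), this is a vanishing fraction of the volume of the lens. Consequently
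$$q_e(D_Y,r_Y)^{1/\beta}\ge h_*/r_X-o(1)\ge b-o(1).\qquad\square$$

### E. Explicit estimates and comparison with linear rules

Throughout this section $r_Y$ is known and $\tau=\sqrt{1-w^2}$. To obtain the rate $w$ for $q_n$ from (3), one needs $m\ge\tau r_Y$ and, if $k\ge2$, $\delta\ge\tau$. The best threshold available in (2) is thus
$$\theta_w=\|\mu\|-U-\tau r_Y,\qquad U=r_Y\sqrt{\frac{1+(k-1)\tau}{k}}.$$

We use the following consequence of Pythagoras' theorem twice. If $z\in\mathbb B(De,r_Y)$ and $d(z;e,\mu)\ge wr_Y$, then
$$|(z-De,y)|\le\tau r_Y\|y\|\qquad\text{for all }y\in\operatorname{span}\{e,\mu\}.\tag{15}$$

**Proposition 1.** For every sample with $0\le\theta_w<r_X$, the set $\{S>w\}$ lies in the half-space $\{(z,\mu)\ge\theta_w\|\mu\|\}$ used in [3], and
$$H(\mu,s)<\big(1-\theta_w^2/r_X^2\big)^{1/2}.$$

*Proof of Proposition 1.* Work in $\mathbb R^3$. Consider the compact set of triples $(D,e,z)$ for which $\mathbb B(De,r_Y)$ is compatible, contains $z$, and satisfies $\nu(e,r_Y)\,d(z;e,\mu)\ge wr_Y$. If it is empty, then $H=0$ and we are done.

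On this set $\|\mu-De\|\le U$. For $k=1$ this is (4). For $k\ge2$ write $a=1+(k-1)\lambda$. By (5) and Bernoulli's inequality,
$$w^2\le\big(1+(k-1)\lambda\big)(1-\lambda)^{k-1}\le(1-\lambda^2)^{k-1}\le1-\lambda^2 .$$
So $\lambda\le\tau$, and (4) gives the claim. Together with (15), this yields
$$\frac{(z,\mu)}{\|\mu\|}\ge\|\mu\|-\frac{(\mu-De,\mu)}{\|\mu\|}-\tau r_Y\ge\theta_w .$$

Equality would make $\mu-De$ parallel to $\mu$. Since $U<\|\mu\|$ we have $D\ne0$, so $e$ would be parallel to $\mu$ and $\nu$ would vanish. This is impossible. By compactness, $(z,\mu)\ge\theta'\|\mu\|$ on the whole set for some $\theta'>\theta_w$. Hence $H^2\le(1-\theta'^2/r_X^2)_+$. $\square$

The gain is particularly clear when the new class sits inside the old data.

**Proposition 2.** Let $g(t)=(1+2\tau t+t^2)^{1/2}$ and $\sigma=D_Y(kD_Y^2+r_Y^2)^{-1/2}$. Then
$$b_k(w)\le\frac{r_Y}{r_X}\,g\big(k^{-1/2}\big)\exp\Big(\frac1{2k+2}\Big),$$
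and the exponential factor may be omitted for $k=1$. If $D_Y^2+r_Y^2(1+2\tau\sigma)\le r_X^2$, then also
$$b_k(w)\ge\frac{r_Y}{r_X}\,g(\sigma).$$
In particular, if $D_Y>0$ and $D_Y^2+r_Y^2<r_X^2$, then as $k\to\infty$
$$b_k(w)=\frac{r_Y}{r_X}\left(1+\sqrt{\frac{1-w^2}{k}}+O\Big(\frac1k\Big)\right).$$

*Proof of Proposition 2.* Suppose that a ball $\mathbb B(De,r_Y)$ gives $z$ a score above $w$. By (4), and by (15) with $y=\mu-De$, we have $\|z-\mu\|\le r_Y\,g(\sqrt{a/k})$. Here $a=k(1-s^2/r_Y^2)$ is the same for all balls of radius $r_Y$. Thus $H\le(r_Y/r_X)\,g(\sqrt{a/k})$.

The function $g(t)=((t+\tau)^2+w^2)^{1/2}$ is $1$-Lipschitz. Put $g_0=g(k^{-1/2})$ and $\lambda=|\sqrt a-1|$. By (5), every term in the supremum (8) is at most
$$\frac{r_Y}{r_X}\,g_0\exp\Big(-\frac{\lambda^2}{2}+\frac{\lambda}{g_0\sqrt k}\Big)\le\frac{r_Y}{r_X}\,g_0\exp\Big(\frac1{2kg_0^2}\Big).$$
The upper bound follows from $kg_0^2\ge k+1$. For $k=1$ we have $\lambda=0$.

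For the lower bound, take an orthonormal basis $e,e_2,e_3$ of $\mathbb R^3$ and put
$$\mu=D_Ye+r_Yk^{-1/2}e_2,\qquad s^2=(1-1/k)r_Y^2 .$$
Then $\mathbb B(D_Ye,r_Y)$ is compatible and $\nu(e,r_Y)=1$. Let $y$ be the unit vector in $\operatorname{span}\{e,e_2\}$ with $y\perp\mu$ and $(y,e)>0$, so that $(D_Ye,y)=r_Y\sigma$. For $w'\in(w,1)$ and $\tau'=\sqrt{1-w'^2}$, set
$$z=D_Ye+r_Y(\tau'y+w'e_3).$$
Then $S(z)\ge w'$, $\|z\|^2=D_Y^2+r_Y^2(1+2\tau'\sigma)\le r_X^2$, and $d(z;\mu)^2=r_Y^2(1+2\tau'\sigma+\sigma^2)$. Let $w'\downarrow w$. The expansion follows from the two bounds, since $\sigma=k^{-1/2}+O(k^{-3/2})$. $\square$

The rules of [2]–[5] assign the new label on a half-space of the feature space. No sharper analysis of such rules can, in general, reach the rate $b_k(w)$.

**Proposition 3.** In the Euclidean model, consider algorithms which use any number of examples and assign $\ell_{new}$ exactly on a half-space. If $\limsup q_n^{1/\beta}\le w$, then
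$$\liminf_{\beta\to\infty}q_e^{1/\beta}\ge\Big(1-\frac{(D_Y-\tau r_Y)_+^2}{r_X^2}\Big)_+^{1/2}.$$

*Proof of Proposition 3.* For $0\le t<1$, a half-space at distance $tr$ from the centre of a ball of radius $r$ contains a fraction $(\sqrt{1-t^2}+o(1))^\beta$ of its volume.

Let $0<\tau'<\tau$. Whenever the chosen half-space fails to contain $\mathbb B(c_Y,\tau'r_Y)$, it misses at least a fraction $(\sqrt{1-\tau'^2}-o(1))^\beta$ of the new class. Since $\sqrt{1-\tau'^2}>w$, this happens with probability tending to zero. Otherwise the half-space contains a point of norm $(D_Y-\tau'r_Y)_+$. Apply the volume estimate to $\mathbb B(0,r_X)$ and let $\tau'\uparrow\tau$. $\square$

For example, let $r_X=1$, $D_Y=1/2$, $r_Y=1/4$ and $w=0.6$. For large $\beta$, every half-space rule with this rate $w$ has $q_e\ge0.953^\beta$, however many examples it uses. With a single example, the optimal rate satisfies $0.449\le b_1(w)\le0.475$, and the rule (7) attains it.

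## IV. Conclusion

We have replaced the sufficient conditions for few-shot learning in [3] by the exact trade-off between the rates of learning and forgetting. It is attained by a rule which uses four statistics computed from the kernel. Theorems 2 and 3 also give the exponent $\beta$ an operational meaning. At the exponential scale, a feature map with this exponent is at least as useful as $\beta$ Euclidean dimensions, whatever the dimensions of its domain and range.

The optimality is a worst-case statement over feature maps and distributions with a common exponent $\beta$, and a particular map may allow better rates. It also concerns rates only. The prefactor in $\Lambda$ is larger than that in (3), so for moderate $\beta$ the earlier bound on $q_n$ can be numerically smaller. The optimal prefactors remain to be determined.
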